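# Short cycles or sequence replay in symmetric neural networks: an exact criterion on the distribution of delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the distributions of the transmission delay $K$, common to all synapses and of finite mean, for which symmetric interactions keep the periods of all networks bounded. In discrete time this happens if and only if $K$ is stationary for a reflected random walk. For any other distribution, a symmetric sequential rule stably replays every sufficiently long sequence in both directions, and symmetric networks simulate arbitrary threshold networks. Bounded delays are classified explicitly. The same criterion separates bounded periods from attracting cycles of every large period for a finite number of random patterns with a general symmetric rule at low noise. In continuous time, for graded units and delay densities of bounded variation, the criterion holds with a Lévy process in place of the walk. There we prove the existence of the long cycles, but not their stability.

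## 1. Introduction

Networks that associate each pattern of a sequence with both of its neighbors were introduced to explain correlated persistent activity in the inferotemporal cortex [1–3]. Metz and Theumann [4] studied this symmetric sequence processing with a weak Hebbian term in a layered network [5], and later in a recurrent one [6]. They found cycles of period two for sequences of various lengths $c$, whereas an asymmetric rule gives cycles of period $c$ [7]. They attributed the period two to the symmetric interaction, rather than to the binary units or the absence of lateral connections, and proposed it as a form of oscillatory cortical activity.

In both models every signal takes exactly one time step. To know whether short cycles are a consequence of symmetry, one has to know what happens for other timings. Several sufficient conditions are classical:

- With a unit delay, symmetric networks have period at most two [8–10].
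- With an exponential response in continuous time, they relax to fixed points [11].
- With a palindromic distribution of delays, their periods divide a fixed number [12–14].

On the other hand, particular delays produce oscillations and traveling waves [15–17], and particular deterministic update schedules make symmetric networks computationally universal [18,19]. We know of no condition on the delay distribution that is both necessary and sufficient.

The purpose of this work is to give one. Suppose that all synapses share a delay $K$ of finite mean. It will be shown that, in discrete time, symmetry bounds the periods exactly when there is a non-zero random integer $X$, independent of $K$, such that $|K-X|$ has the law of $K$. Otherwise symmetric networks can do whatever an asymmetric threshold network does, and symmetric sequence processing itself has stable cycles of period $c$ for all large $c$. In continuous time, for graded units and densities of bounded variation, an analogous condition gives the exact range of Hopfield's theorem and of its periodic variants.

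Some ingredients have precedents. The convexity argument goes back to [9]. The variable $X$ plays the role of a Zames–Falb multiplier [20], and dualities between such multipliers, or convergence proofs, and periodic orbits appear in control and optimization [21,22]. A clock inside a symmetric network was used for simulation in [23]. Reflected random walks are classical [24,25].

We define the model in Sec. 2, state the results in Sec. 3 and discuss them in Sec. 4. The proofs are given in the appendix.

## 2. The model and the dynamics

Consider layers of $N$ units $S_i(l)=\pm1$, with $c$ independent unbiased binary patterns $\xi^\mu(l)$ on each layer. We allow the connections between distant layers that were excluded in [4]. A unit takes the values $\pm1$ with probabilities $[1\pm\tanh\beta h_i(l)]/2$, where $\beta=1/T$ and
$$h_i(l)=\frac1N\sum_{k\ge1}a_k\sum_{j,\mu,\rho}\xi_i^\mu(l)\,A_{\mu\rho}\,\xi_j^\rho(l-k)\,S_j(l-k).\tag{1}$$
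The matrix $A$ is symmetric. The weights $a_k\ge0$ add up to one, and we regard them as the law of a delay $K\ge1$. **Throughout, $\mathbb EK<\infty$.** For fixed $c$ and $N\to\infty$, the overlaps obey
$$m(l)=\Big\langle \xi\,\tanh\Big[\beta\,\xi\cdot A\sum_k a_k\,m(l-k)\Big]\Big\rangle_\xi .\tag{2}$$
The finite-loading model of [4] has $a_1=1$ and a nearest-neighbor matrix $A$.

Equation (2) also describes a recurrent network with delays. It covers partial synchrony as well: if each unit is updated with probability $f$ at each step, the overlaps of the freshly updated units obey (2) with $a_k=f(1-f)^{k-1}$.

More generally, a *symmetric network* is a recursion in $\mathbb R^n$,
$$x(l)=\Phi(h(l))\quad(l\ge1),\qquad h(l)=J\sum_k a_k\,x(l-k),\tag{3}$$
started from a bounded history on $l\le0$. Here $J$ is symmetric, $\Phi$ is bounded, and $\Phi(h)$ is a subgradient at $h$ of a convex function $F$. Thus
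$$\Gamma(h,h'):=F(h')-F(h)-\Phi(h)\cdot(h'-h)\ge0 .$$
The network is *graded* if $\Phi$ is Lipschitz, with constant $\Lambda$ say. Then $\Phi=\nabla F$, and the standard inequality for smooth convex functions reads
$$\Gamma(h,h')\ge|\Phi(h')-\Phi(h)|^2/2\Lambda.\tag{4}$$

This class contains the following models:

- Eq. (2) at $T>0$, with $J=A$ and $F(h)=T\langle\log\cosh\beta\xi\cdot h\rangle_\xi$.
- Recurrent networks of monotone saturating units, with any number of stored patterns.
- *Binary* networks, $\Phi_\mu(h)=\Theta(h_\mu-\theta_\mu)$, where $\Theta(u)$ is $1$ for $u>0$ and $0$ otherwise.
- Layers with lateral couplings $J'$ that settle in their ground state, with $F(h)=\max_S(S\cdot h+\frac12S\cdot J'S)$.

A *cycle* is a periodic orbit with a periodic history. It has *no ties* if $F$ is differentiable at all its fields. An orbit of a binary network has a *margin* if its fields stay a fixed positive distance from the thresholds. Such an orbit is stable, since every history uniformly close to its own produces exactly the same future.

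A *window* is an even function $\varphi$, and its delayed profile is
$$G_\varphi(s)=\mathbb E\,\varphi(K-s).$$
We call the delay *reflecting* if there is an integer-valued $X\neq0$, independent of $K$, such that
$$|K-X|\ \overset{d}{=}\ K .\tag{5}$$
This says that the law of $K$ is stationary for the reflected walk $K_{t+1}=|K_t-X_t|$.

In continuous time we assume that $K>0$ has a density $a$ of bounded variation, and we consider graded networks
$$x(t)=\Phi(h(t))\quad(t>0),\qquad h(t)=J\int_0^\infty a(s)\,x(t-s)\,ds,\tag{6}$$
with a bounded measurable history. An exponential density gives Hopfield's equation $\tau\dot h=-h+J\Phi(h)$.

Let $\sigma\ge0$ and $v\in\mathbb R$, and let $\Pi$ be a measure on $\mathbb R\setminus\{0\}$ with $\int\min(1,s^2)\,d\Pi<\infty$. Put
$$\mathcal LG=\sigma G''(0)+vG'(0)+\int\big[G(s)-G(0)-sG'(0)1_{|s|\le1}\big]\,\Pi(ds).$$
The delay is now called *reflecting* if, for some such triple with $(\sigma,\Pi)\neq(0,0)$,
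$$\mathcal LG_\varphi=0\quad\text{for all smooth, compactly supported windows }\varphi.\tag{7}$$
This is the infinitesimal form of (5) for a Lévy process. By approximation, (7) extends to all windows that are bounded together with two continuous derivatives. By Fourier inversion, it is equivalent to
$$\operatorname{Re}\big[\psi(\omega)\,\mathbb Ee^{i\omega K}\big]=0\ \text{ for all }\omega,\qquad \psi(\omega)=\sigma\omega^2+iv\omega+\int\big(1-e^{-i\omega s}-i\omega s1_{|s|\le1}\big)\Pi(ds).\tag{8}$$

## 3. Results

Consider first discrete time. We write $e_\mu$ for the state in which only unit $\mu$ is active, and $\|W\|$ for the largest absolute row or column sum of a matrix $W$.

**Theorem 1.**

(i) *Suppose that $K$ is reflecting. Let $d$ be the greatest common divisor of the values of $X$, and let $D$ be the least period of $w(r)=\mathbb P(K\equiv r \bmod d)$. Then:*

- *every orbit of every graded symmetric network satisfies $x(l+D)-x(l)\to0$;*
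- *every cycle without ties, in any symmetric network, has a period dividing $D$;*
- *some binary symmetric network has a cycle of least period $D$ with a margin.*

(ii) *Suppose that $K$ is not reflecting. Then there are a finitely supported window $\varphi$ and a threshold $\theta$ with the following property. For every sufficiently large $c$, the binary network on the ring $\mathbb Z_c$ with couplings*
$$J_{\mu\rho}=\sum_{j\in\mathbb Z}\varphi(\mu-\rho+jc)\tag{9}$$
*has the two cycles $x(l)=e_{l}$ and $x(l)=e_{-l}$, both with a margin.*

(iii) *Suppose that $K$ is not reflecting, and fix $r$ with $a_r>0$. Let $z(t+1)=\Theta(Wz(t)-\vartheta)$ be any binary network of $n$ units, with $W$ arbitrary and with fields at distance at least $\gamma>0$ from the thresholds in all states. Then there is a symmetric binary network with delay $K$ and $q(n+r)$ units that, for every $z(0)$, has an orbit with a margin displaying $z(t)$ at time $rt$. The factor $q$ depends only on $K$, $r$ and $\|W\|/\gamma$. If $K$ is bounded, it does not depend on $W$ or $\gamma$.*

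The condition on $\gamma$ can always be met by raising the thresholds slightly. By part (i), $D$ is the largest possible period, so it does not depend on the choice of $X$.

The couplings (9) are a symmetric sequential rule for non-overlapping patterns. Symmetric sequence processing is therefore a complete test: if it cannot replay long sequences, no symmetric network has long cycles without ties. The reason is that the autocorrelation of an orbit is itself a window, and convexity forces its delayed profile to peak at the origin. Conversely, a window whose profile peaks only at the origin drives a replay.

For bounded delays the criterion can be solved completely.

**Theorem 2.** *A bounded discrete delay is reflecting if and only if, for some block length $D\ge2$,*
$$a_{jD}=0,\qquad a_{jD+r}=b_j\,w_r\quad(j\ge0,\ 1\le r<D),\tag{10}$$
*where $w_r=w_{D-r}$ and $1=b_0\ge b_1\ge\dots\ge0$. The smallest such block length is the period $D$ of Theorem 1. In particular, the period-two law holds for all symmetric networks if and only if*
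$$a_2=a_4=\dots=0\qquad\text{and}\qquad a_1\ge a_3\ge a_5\ge\cdots .$$

The reflecting profiles are thus palindromes followed by non-increasing echoes. The palindromic case of [12–14] is that of a constant $X$.

As an example, take $a_1=1-\varepsilon$ and $a_2=\varepsilon$, with $0<\varepsilon<1/2$. Let $\varphi(\pm1)=2$, $\varphi(\pm2)=1$, and $\varphi=0$ elsewhere. For $s=-1,\dots,4$ the profile takes the values
$$1-\varepsilon,\quad 2-\varepsilon,\quad 2\varepsilon,\quad 2-2\varepsilon,\quad 1+\varepsilon,\quad \varepsilon ,$$
and it vanishes elsewhere. Its only maximum is at $s=0$. An arbitrarily weak connection across two layers therefore gives stable replay of every sequence with $c\ge6$, for a threshold just below $2-\varepsilon$.

The next result shows that neither sparse patterns nor thresholds are needed.

**Theorem 3.** *If $K$ is reflecting, all solutions of (2) satisfy $m(l+D)-m(l)\to0$, for every $c$, every symmetric $A$ and every $T>0$.*

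*If $K$ is not reflecting, then for every sufficiently large $n$ there is a symmetric $A$, with $c=n+1$, for which (2) has two attracting cycles of least period $n$ at all sufficiently small $T>0$. They run through $n$ of the patterns in opposite directions.*

We turn next to networks without a clock.

**Theorem 4.** *Consider Eq. (6), with a delay density of bounded variation and finite mean.*

(i) *Suppose that $K$ is reflecting. Every solution of every graded symmetric network satisfies $x(t+s)-x(t)\to0$ for all $s\in\operatorname{supp}\Pi$, and for all real $s$ if $\sigma>0$. If $\sigma>0$, or if $\Pi$ is not carried by a lattice, every limit point of $x(t)$ is a fixed point.*

(ii) *Suppose that $K$ is not reflecting. For every sufficiently large $P$ there is a finite ring of logistic units, with symmetric circulant couplings and a common threshold, that has a solution of least period $P$. In this solution a bump of activity travels around the ring.*

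The criterion is easily applied to the timings in common use.

**Corollary 5.**

(a) *A delay whose support is a half-line $\{K\ge u_0\}$, with $u_0>0$, is not reflecting, in discrete or in continuous time. This includes partial synchrony with any $0<f<1$, and Hopfield's equation with any positive transmission delay.*

(b) *Let $K=\tau E+\tau'E'$, where $E,E'$ are standard exponentials, $\tau>0$ is constant, $\tau'>0$ is random with finite mean, and all are independent. Then all limit points of all graded symmetric networks are fixed points. This includes a membrane time constant followed by a synaptic one.*

(c) *For a gamma density of shape $\kappa\ge1$, the conclusion of* (b) *holds if and only if $\kappa\le2$. For $\kappa>2$ every sufficiently large period occurs.*

## 4. Discussion

We have found when symmetric interactions force short cycles. The answer supports one part of the interpretation in [4]: the period-two law does not depend on the type of monotone unit, nor on lateral couplings of the kind described in Sec. 2. It does depend on timing. Among bounded delays it holds only for non-increasing weights on odd lags, and it fails under any amount of partial synchrony.

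A given period-two cycle with a margin survives a small change of the weights $a_k$. What is lost is the exclusion of other behavior, and with it the distinction between symmetric rules, with period two, and asymmetric rules, with period $c$. For a non-reflecting discrete delay a symmetric rule has stable cycles of period $c$, and the initial history selects their direction.

The results have several limitations.

- All synapses share one delay distribution.
- The couplings that give long cycles are chosen according to that distribution. We do not claim such cycles for the nearest-neighbor matrix of [4], and there is no conflict with the harmlessness of small delays in a fixed network [15].
- In the construction for Theorem 3, only a fraction $n2^{-n}$ of the units takes part in the replay.
- The bounds on the period apply to deterministic recurrent networks at any load. The layered network near saturation is not of the form (3), and is not covered.
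- In continuous time, it remains open whether the long cycles can always be made stable.

## Appendix: Proofs

### A.1 The alternative

**Lemma.** *If $K$ is not reflecting, there is a window $\varphi$ of bounded support such that $G=G_\varphi$ satisfies $G(0)>0$ and $G(s)<G(0)$ for all $s\ne0$. In continuous time, $\varphi$ is smooth and $G''(0)<0$.*

We use the following consequence of the Hahn–Banach and Riesz theorems. A linear space of continuous functions on a compact space either contains a strictly positive function or is annihilated by a probability measure.

*Discrete time.* As $\varphi$ ranges over the finitely supported windows, the functions $G_\varphi(0)-G_\varphi(s)$ form a linear space. They are continuous on the compact space $(\mathbb Z\setminus\{0\})\cup\{\infty\}$, with $G_\varphi(\infty)=0$. A strictly positive one proves the lemma.

Otherwise, let $\pi$ be an annihilating probability measure. Taking for $\varphi$ the indicator of $\{u,-u\}$ gives
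$$\mathbb P(K=u)=\sum_{s\ne0}\pi(s)\,\mathbb P(|K-s|=u),\qquad u\ge0 .$$
Summation over $u$ shows that $\pi(\infty)=0$. Hence (5) holds for $X$ with law $\pi$.

*Continuous time.* Let $V$ be the space of smooth, compactly supported windows with $G_\varphi'(0)=0$. For $\varphi\in V$, the function $(1+s^{-2})[G(0)-G(s)]$ is continuous on $\mathbb R\cup\{\infty\}$. Its value is $-G''(0)/2$ at zero and $G(0)$ at infinity. A strictly positive one proves the lemma.

Otherwise, take an annihilating $\pi$, and put $\sigma=\pi(\{0\})/2$ and $\Pi=(1+s^{-2})\pi$ on $\mathbb R\setminus\{0\}$. With $v=0$, the linear functional $\mathcal LG_\varphi-\pi(\{\infty\})G_\varphi(0)$ vanishes on $V$. It is therefore a multiple of $G_\varphi'(0)$, and a suitable choice of $v$ makes it vanish on all smooth, compactly supported windows.

Apply this to $\varphi(u/R)$, where $\varphi=1$ near zero, and let $R\to\infty$. Then $\mathcal LG\to0$ and $G(0)\to1$, so $\pi(\{\infty\})=0$. Thus $(\sigma,\Pi)\ne(0,0)$ and (7) holds. ∎

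### A.2 Proof of Theorem 1(i)

By (5), $\mathbb E|X|\le2\,\mathbb EK$. For a given orbit, define $h(l)$ by (3) for all integers $l$, and put
$$R_L(u)=\sum_{l=1}^Lx(l)\cdot Jx(l-u).$$
Since $J$ is symmetric and $x$ is bounded, $R_L(u)=R_L(|u|)+O(|u|)$, uniformly in $L$. The terms containing $F$ telescope, so
$$\sum_{l=1}^L\Gamma\big(h(l),h(l+s)\big)=\mathbb ER_L(K)-\mathbb ER_L(K-s)+O(|s|).$$
Now average over $s=X$. By (5), $\mathbb ER_L(|K-X|)=\mathbb ER_L(K)$, and the right side is bounded uniformly in $L$. Hence
$$\sum_{l\ge1}\Gamma\big(h(l),h(l+s)\big)<\infty\quad\text{for every value }s\text{ of }X.\tag{A1}$$

For a graded network, (4) gives $x(l+s)-x(l)\to0$. The shifts with this property form a group, which therefore contains $d$. By dominated convergence,
$$h(l)-J\sum_{r=1}^dw(r)\,x(l-r)\to0 .$$
Since $w$ has period $D$, it follows that $h(l+D)-h(l)\to0$. The same then holds for $x$.

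On a cycle, all terms of (A1) vanish. This means that $x(l)$ is a subgradient of $F$ at $h(l+s)$. In the absence of ties, $x(l+s)=x(l)$. The cycle thus has period $d$, and the last display holds with equality, which gives period $D$.

It remains to attain $D$. We first show that $\mathbb EX>0$. Indeed, $\mathbb EK=\mathbb E|K-X|\ge\mathbb EK-\mathbb EX$. Equality would give $K-X\ge0$, and hence $K-X\overset d=K$. The characteristic function of $X$ would then equal one near zero, forcing $X=0$.

Next let $g$ be odd and $d$-periodic. Apply (5) to the even function $u\,g(u)$. Since $g(K-X)=g(K)$, we obtain $\mathbb EX\cdot\mathbb Eg(K)=0$. As $g$ is arbitrary, $w$ is even.

Take the symmetric couplings $J_{\mu\rho}=w(\mu-\rho)$ on $\mathbb Z_D$. Along $x(l)=e_l$, the field on unit $\mu$ is $\sum_{r=1}^dw(r)\,w(r-l+\mu)$. By the Cauchy–Schwarz inequality, it is maximal exactly when $\mu\equiv l \pmod D$. A threshold just below the maximum gives the required cycle. ∎

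### A.3 Proof of Theorem 1(ii) and (iii)

Take $\varphi$ from the lemma. Since $G$ is summable and $G(0)>0$, there is a $\delta>0$ with $G(s)\le G(0)-4\delta$ for all $s\neq0$. Let $c$ be so large that $\sum_{|s|\ge c/2}|G(s)|\le\delta$.

Along $x(l)=e_l$, the couplings (9) give the field $h_\mu(l)=G_c(l-\mu)$, where $G_c(s)=\sum_jG(s+jc)$. We have
$$G_c(0)\ge G(0)-\delta,\qquad G_c(s)\le G(0)-3\delta\quad(s\not\equiv0\bmod c).$$
The threshold $\theta=G(0)-2\delta$ therefore yields a cycle with margin $\delta$. The reflection $\mu\to-\mu$ yields the reverse cycle. This proves (ii).

For (iii), choose $q\ge3$ so that (ii) applies to $c=qr$ and
$$2\|W\|\,\mathbb P(K\ge c-r)/a_r\le\gamma/2 .\tag{A2}$$
The simulating network consists of a clock of $c$ units and of $q$ groups of $n$ data units $(j,i)$, with $j\in\mathbb Z_q$. Let $J$ be given by (9). The following couplings are extended symmetrically, and all others are zero.

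- The clock has couplings $M'J$ and threshold $M'\theta$.
- Unit $(j,i)$ is coupled to clock unit $\rho$ by $MJ_{jr,\rho}$. Its threshold is $MG_c(0)+\vartheta_i$.
- Unit $(j+1,i)$ is coupled to unit $(j,i')$ by $W_{ii'}/a_r$.

Choose $M$ so that $2M\delta>1+2\|W\|/a_r+\max_i|\vartheta_i|$. Then choose $M'$ so large that the data units change any clock field by less than $M'\delta/2$.

For $l\le0$, let the clock be in state $e_l$. Let all data units be silent, except that group $0$ carries $z(0)$ at time $0$. By the choice of $M'$, the clock stays on its cycle. It contributes $MG_c(l-jr)$ to the fields of group $j$, which is therefore silent unless $l\equiv jr \pmod c$.

Now let $l=tr$ and $j\equiv t\pmod q$. The clock input cancels the term $MG_c(0)$ in the threshold. By induction, group $j-1$ contributes $Wz(t-1)$ at lag $r$. All other contributions come from groups $j\pm1$ at lags of at least $c-r$, and by (A2) they add up to at most $\gamma/2$. Hence group $j$ takes the state $z(t)$, with a margin. ∎

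### A.4 Proof of Theorem 2

Let $K$ be bounded and reflecting. A negative value of $X$ would make $|K-X|$ exceed $\max K$ with positive probability. So $X\ge1$, and (5) also shows that $X$ is bounded. With $\hat a(z)=\mathbb Ez^K$ and $\chi(z)=\mathbb Ez^X$, condition (5) is equivalent to
$$\hat a(z)\,[1-\chi(1/z)]+\hat a(1/z)\,[1-\chi(z)]=0 .\tag{A3}$$

Write $1-\chi(z)=(1-z^d)\,b(z^d)$, where $b(y)=\sum_jb_jy^j$ and $b_j=\mathbb P(X>jd)$. The values of $X/d$ are coprime, so $1-\mathbb Ey^{X/d}$ vanishes in $|y|\le1$ only at $y=1$. Also $b(1)>0$. Thus $b$ has no zeros in the closed unit disk.

For $U(z)=\hat a(z)/b(z^d)$, Eq. (A3) becomes
$$U(z)=z^dU(1/z).$$
The rational function $U$ has no poles in $|z|\le1$. By this identity, it has no finite poles at all. Since $U(0)=0$, it is a polynomial $\sum_{r=1}^{d-1}w_rz^r$ with $w_r=w_{d-r}$. This is (10) with block length $d$.

The function $w(r)$ of Theorem 1 is proportional to $w_r$ and vanishes at $r=0$. Since it has period $D$, splitting each block into equal copies gives (10) with block length $D$.

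Conversely, suppose that (10) holds with block length $D_1$. Define $X\in D_1\mathbb N$ by $\mathbb P(X>jD_1)=b_j$. The same algebra gives (A3). The $b_j$ are constant on consecutive runs of length $d/D_1$, so $w(r)$ has period $D_1$. Hence $D$ divides $D_1$. The last statement of the theorem is the case $D=2$. ∎

### A.5 Proof of Theorem 3

The first statement is a case of Theorem 1(i). For the second, we embed a symmetric binary network $(J,\theta)$ of $n\ge3$ units into Eq. (2).

Number the patterns $0,\dots,n$ and put $u=(n-2,1,\dots,1)$. The sign vectors $\xi$ orthogonal to $u$ are $\pm\eta_1,\dots,\pm\eta_n$, where $\eta_j$ equals $+1$ at positions $0$ and $j$, and $-1$ elsewhere. The $\eta_j$ are linearly independent. With $\operatorname{sgn}0=0$, define the affine map
$$m[x]=\langle\xi\operatorname{sgn}(u\cdot\xi)\rangle_\xi+2^{-n}\sum_j(2x_j-1)\,\eta_j .$$
For all $x$ we have $u\cdot m[x]=\langle|u\cdot\xi|\rangle_\xi>0$. Hence $m[0],\eta_1,\dots,\eta_n$ form a basis. Define a symmetric matrix $B$ by
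$$\eta_i\cdot B\eta_j=2^{n-1}J_{ij},\qquad \eta_i\cdot Bm[0]=-\theta_i,\qquad m[0]\cdot Bm[0]=0,$$
and let $A=B+Muu^{\mathsf T}$.

For $x\in[0,1]^n$ we then have $\eta_i\cdot Am[x]=(Jx)_i-\theta_i$. For every other sign vector $\xi$, and large $M$, the field $\xi\cdot Am[x]$ has the sign of $u\cdot\xi$ and is bounded away from zero. Since $m[x]$ is affine, it commutes with the average over delays. So $m[\cdot]$ maps each cycle with a margin to a cycle of (2) at $T=0$, on which all fields have modulus at least some $\delta>0$.

Fix a small uniform neighborhood of this cycle, in which the fields keep their signs and have modulus at least $\delta/2$. There the right side of (2) is within $O(e^{-\beta\delta})$ of the cycle, and it has Lipschitz constant $\epsilon=O(\beta e^{-\beta\delta})$. For large $\beta$, the neighborhood is invariant and $\epsilon<1$. The contraction principle gives a periodic solution $m^*$ in it, with the same least period.

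Any solution with a history in the neighborhood satisfies
$$|m(l)-m^*(l)|\le\epsilon\sum_ka_k\,|m(l-k)-m^*(l-k)|,$$
and so converges to $m^*$. Apply this to the two cycles of Theorem 1(ii). At step $l$, the largest of the overlaps $m_1,\dots,m_n$ is the one with index $\pm l \bmod n$. ∎

### A.6 Proof of Theorem 4

**Part (i).** By Brouwer's theorem there is a fixed point $x^*=\Phi(Jx^*)$. Shifting it to the origin, we may assume $\Phi(0)=0$ and $F(0)=0$. Since $a$ has bounded variation, $h$ is Lipschitz, and so is $x$ on $t>0$.

Multiply $x$ by the piecewise linear cutoff that equals one on $[1,L]$ and zero outside $[0,L+1]$, and call the result $z$. Put $g=J\,a*z$ and $y=\Phi(g)$. Constants $C$ below do not depend on $L$. The function $z$ is uniformly Lipschitz, so $g$, $g'$ and $g''$ are bounded by $C$. Moreover:

- $g=0$ for $t\le0$;
- $|g-h|\le C\,\mathbb P(K>t-1)$ on $[1,L]$;
- $|g|\le C\,\mathbb P(K>t-L-1)$ for $t>L+1$.

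Since $\mathbb EK<\infty$, it follows that $\int|z-y|\,dt\le C$.

The function $R(u)=\int z(t)\cdot Jz(t-u)\,dt$ is a compactly supported window of class $C^2$, and $G_R(s)=\int z(t)\cdot g(t+s)\,dt$. Since $F(g)$ is integrable,
$$G_R(0)-G_R(s)=B(s)+Q(s),$$
where
$$B(s)=\int\Gamma\big(g(t),g(t+s)\big)\,dt,\qquad Q(s)=\int(z-y)(t)\cdot[g(t)-g(t+s)]\,dt .$$
The function $Q$ is of class $C^2$, and it is bounded by $C$ together with its first two derivatives. Thus $|\mathcal LQ|\le C$. Since $B\ge0=B(0)$, we have $B'(0)=0$. Condition (7) now gives
$$\sigma B''(0)+\int B\,d\Pi=-\mathcal LQ\le C .$$

By (4), $2\Lambda B(s)\ge\int|y(t+s)-y(t)|^2dt$. In particular, $\Lambda B''(0)\ge\int|y'|^2dt$.

As $L\to\infty$, $y$ converges pointwise to a Lipschitz function $y_\infty$, and $y_\infty(t)-x(t)\to0$ as $t\to\infty$. Fatou's lemma shows that $\int|y_\infty(t+s)-y_\infty(t)|^2dt$ is finite for $\Pi$-almost every $s$, and for every $s$ if $\sigma>0$. For these $s$, uniform continuity gives $x(t+s)-x(t)\to0$.

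The shifts with this property form a closed group, which therefore contains $\operatorname{supp}\Pi$. If the group is all of $\mathbb R$, then $h(t)-Jx(t)\to0$, and all limit points are fixed points.

**Part (ii).** Take $\varphi$ and $G$ from the lemma. Take also a smooth, compactly supported window $\varphi_1$ whose profile satisfies $G_1'(0)=-\mathbb E\varphi_1'(K)\ne0$. Fix $t_0,\eta>0$ such that
$$G''\le-2\eta\ \text{ for }|t|\le t_0,\qquad G\le G(0)-5\eta\ \text{ for }|t|\ge t_0 .$$
Let $P>2t_0$, and let $\varepsilon<t_0$ be so small that $G(\pm\varepsilon)\ge G(0)-\eta$. Write $\|\cdot\|$ for the $C^2$ norm on $[-P/2,P/2]$.

Let $\mathcal K$ be the closed convex set of $P$-periodic $C^2$ functions $H$ with $\|H-G\|\le\eta$ and $H(\varepsilon)=H(-\varepsilon)$. For $H\in\mathcal K$, put
$$\theta=H(\varepsilon),\qquad y=\big(1+e^{-\beta(H-\theta)}\big)^{-1}.$$
On $[-t_0,t_0]$ we have $H''\le-\eta$. So $H-\theta$ has the sign of $\varepsilon^2-t^2$ there, and modulus at least $\eta|\varepsilon^2-t^2|/2$. On the rest of the period, $H-\theta\le-2\eta$. Hence $y>1/2$ exactly on $(-\varepsilon,\varepsilon)$ modulo $P$. As $\beta\to\infty$, $y$ tends in $L^1$ to the indicator of this interval, uniformly on $\mathcal K$.

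Denote periodization by a superscript $P$. For a ring of $c$ units, define
$$H_0(t)=\frac{P}{2\varepsilon c}\sum_{\mu\in\mathbb Z_c}\varphi^P\Big(\frac{\mu P}c\Big)\,(a*y)\Big(t-\frac{\mu P}c\Big),$$
and define $H_1$ in the same way with $\varphi_1$. For fixed $\beta$, the functions $a*y$ and their first two derivatives are uniformly Lipschitz. The following limits hold in the norm $\|\cdot\|$, uniformly on $\mathcal K$:

- As $c\to\infty$, the Riemann sum $H_0$ tends to $(2\varepsilon)^{-1}\int_{-P/2}^{P/2}G^P(t-s)\,y(s)\,ds$.
- As $\beta\to\infty$, this integral tends to the average of $G^P$ over $[t-\varepsilon,t+\varepsilon]$.
- As $\varepsilon\to0$, this average tends to $G^P$.

Finally, $\|G^P-G\|=O(\mathbb P(K\ge P/4))$ as $P\to\infty$, because $\varphi$ has compact support. The same statements hold for $H_1$ and $G_1$.

Given $\eta'>0$, choose in turn $P$ large, $\varepsilon$ small, $\beta$ large and $c$ large, so that $\|H_0-G\|\le\eta'$ and $\|H_1-G_1\|\le\eta'$ throughout $\mathcal K$. Put
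$$\lambda=-\frac{H_0(\varepsilon)-H_0(-\varepsilon)}{H_1(\varepsilon)-H_1(-\varepsilon)} .$$
Since $G'(0)=0$ and $G_1'(0)\ne0$, the mean value theorem gives $\lambda=O(\eta'+\varepsilon)$. For small $\eta'$ and $\varepsilon$, the map $H\mapsto H_0+\lambda H_1$ therefore sends $\mathcal K$ into itself. The same estimate, with $G^P$ and $G_1^P$ in place of $H_0$ and $H_1$, shows that $\mathcal K$ is not empty.

The map is continuous, and its images have uniformly Lipschitz second derivatives. By Schauder's theorem it has a fixed point $H$. For this $H$, the functions $x_\mu(t)=y(t-\mu P/c)$ solve (6) for logistic units with gain $\beta$, threshold $\theta$ and couplings
$$J_{\mu\rho}=\frac P{2\varepsilon c}\,(\varphi+\lambda\varphi_1)^P\Big(\frac{(\mu-\rho)P}c\Big).$$
The least period is $P$, because $y$ exceeds $1/2$ on exactly one interval per period. ∎

### A.7 Proof of Corollary 5

(a) In discrete time, $\mathbb EX>0$ by A.2, so $X$ takes some value $s\ge1$. The value $K=\max(u_0,s)$ then gives $|K-X|<u_0$ with positive probability. This contradicts (5).

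In continuous time, take a smooth window $\varphi\ge0$ that is positive exactly on $(-u_0,u_0)$. Then $G(s)=0$ for $s\le0$ and $G(s)>0$ for $s>0$. So (7) forces $\Pi((0,\infty))=0$.

Next take a smooth window equal to $e^{-\lambda u}$ for $u\ge u_0/2$. Then $G(s)=G(0)e^{\lambda s}$ for $s\le u_0/2$, and (7) gives
$$\sigma\lambda^2+v\lambda+\int_{s<0}\big(e^{\lambda s}-1-\lambda s1_{|s|\le1}\big)\,\Pi(ds)=0\qquad(\lambda>0).$$
Differentiating twice in $\lambda$ shows that $\sigma=0$ and $\Pi=0$, which is excluded.

(b) Take $\sigma=0$ and $\Pi(ds)=\mathbb E[(\tau+\tau')\,\tau'^{-3}e^{-s/\tau'}]\,ds$ on $s>0$. This measure is non-lattice and has a finite second moment. For a suitable $v$,
$$\psi(\omega)=i\omega+\omega^2\,\mathbb E\frac{\tau+\tau'}{1+i\omega\tau'}=i\omega\,(1-i\omega\tau)\,\mathbb E\frac1{1+i\omega\tau'} .$$
Hence $\psi(\omega)\,\mathbb Ee^{i\omega K}=i\omega\,|\mathbb E(1-i\omega\tau')^{-1}|^2$ is purely imaginary. So (8) holds and Theorem 4(i) applies.

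(c) We may take unit scale. For $\kappa=1$, use $\psi=i\omega+\omega^2$. For $1<\kappa\le2$, use (b) with $\tau=1$. Here $\tau'$ has the beta distribution with parameters $(\kappa-1,2-\kappa)$, and $\tau'=1$ if $\kappa=2$.

For $\kappa>2$, suppose that (8) holds. The function $\mathbb Ee^{i\omega K}=(1-i\omega)^{-\kappa}$ is real and non-zero at $\omega_0=\tan(\pi/\kappa)$. Hence $\operatorname{Re}\psi(\omega_0)=0$, so $\sigma=0$ and $\Pi$ is carried by $(2\pi/\omega_0)\mathbb Z$. It follows that $\psi(\omega)=iv'\omega+\psi_0(\omega)$, where $\psi_0$ has period $\omega_0$ and $\psi_0(0)=0$.

For each $\omega$, the phases $\kappa\arctan(\omega+j\omega_0)$, $j=1,2,\dots$, increase strictly to a finite limit. They are therefore not all congruent modulo $\pi$. Equation (8) at the points $j\omega_0$ gives $v'=0$. At the points $\omega+j\omega_0$ it then gives $\psi_0(\omega)=0$. Thus $\Pi=0$, which is excluded, and Theorem 4(ii) applies. ∎
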